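# Distributed Optimization with Rectified Momentum over Unbalanced Directed Graphs: Sharp Momentum Range and Hitting-Time Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient-tracking algorithm of Gao and Mo on strongly connected directed graphs. Its momentum term is the negative part of the local consensus error. For smooth local costs whose average satisfies the Polyak–Łojasiewicz inequality, we prove linear convergence for every momentum parameter $0\le\beta\le\min_i a_{ii}/(1-a_{ii})$, under an explicit bound on the uncoordinated step sizes. No larger range can be stated in terms of the self-weights $a_{ii}$ alone. For smooth strongly convex local costs, with weights and step sizes matched through the Perron vector, we prove a rate governed by the maximal hitting time of the network, with no spectral gap in the bound. On the directed ring of $n$ agents, for fixed dimension and condition number, this gives $O(n\log(n/\epsilon))$ iterations. Without the momentum term, the same family of weights needs $\Omega(n^2\log(1/\epsilon))$ iterations in the worst case, for every common step size.

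**Keywords:** Distributed optimization · Gradient tracking · Nonlinear consensus · Hitting time · Unbalanced directed graph

## 1 Introduction

In distributed optimization, $n$ agents minimize the average of their private costs by exchanging messages with their neighbors. Distributed subgradient methods converge sublinearly [1], and gradient tracking gives a linear rate for smooth strongly convex costs [2]. For unbalanced directed graphs, the AB or Push-Pull method [3,4] mixes the estimates with a row stochastic matrix and the tracked gradients with a column stochastic matrix. Heavy-ball and Nesterov terms were added in [5,6], and explicit step sizes were obtained in [7,8]. Square-root dependence on the condition number was proved in [9] for unbalanced graphs and in [10] for balanced time-varying networks.

The rates in these works depend on a spectral gap of the weights, or on a comparable measure of the mixing of their powers. On a directed ring with constant weights the gap has order $n^{-2}$, although a message crosses the ring in $n-1$ steps. On undirected graphs, linear momentum removes this loss [11]. On directed graphs it can be avoided by changing the communication scheme, for example to spanning trees [12] or to an inner finite-time averaging protocol [13].

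Gao and Mo [14] added a nonlinear momentum term to AB. They proved linear convergence for strongly convex costs when the step sizes and the momentum parameter are small. Their bounds contain unevaluated norm-equivalence constants, and their bound on the momentum is proportional to a spectral gap. The term is treated as a perturbation, and its benefit is shown only numerically. We analyze the same iteration and obtain the following results.

* Theorem 1 gives an explicit momentum range that each agent can check from its own weight, together with an explicit step-size bound and rate. The local costs need only be smooth, provided their average satisfies the Polyak–Łojasiewicz inequality. Theorem 3 shows that the range is the best possible in terms of the self-weights.
* Theorem 2 treats smooth strongly convex costs on $\mathbb R^m$, with matched weights and step sizes. It reduces the error by a constant factor every $O(\min\{m,Z\}^{1/2}\kappa^{3/2}Z)$ iterations. Here $Z$ is the maximal hitting time and $\kappa$ is a condition number weighted by the Perron vector.
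* On the directed ring $Z=2(n-1)$. Theorem 4 shows that, for the same family of weights and any common step size, AB needs order $n^2$ iterations for such a reduction. The speed-up is therefore caused by the nonlinear term.

To our knowledge, Theorem 2 is the first hitting-time rate for a single-loop, constant-coefficient gradient-tracking method. The gain concerns the network. The dependence on $\kappa$ is worse than in [9,10], and since $Z$ is at least of order $n$, Theorem 2 gives no gain on rapidly mixing graphs.

Several ideas are borrowed. That hitting times of a nonreversible chain can be far below its mixing time is discussed by Peres and Sousi [15]. Nonexpansiveness of monotone, translation-equivariant maps is due to Crandall and Tartar [16]. The proof of Theorem 1 uses weighted small-gain estimates as in [2] and descent over windows as in [8]. Other nonlinear consensus steps for optimization are studied in [17].

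Throughout, $\mathbf 1$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. For $y\in\mathbb R^n$, let $\operatorname{osc}y=\max_i y_i-\min_i y_i$. For an array $y\in\mathbb R^{n\times m}$ with rows $y_i$ and columns $y^{(\ell)}$, put
$$\operatorname{osc}y=\Big(\sum_\ell(\operatorname{osc}y^{(\ell)})^2\Big)^{1/2},\qquad \|y\|_\infty=\Big(\sum_\ell\|y^{(\ell)}\|_\infty^2\Big)^{1/2},\qquad \|y\|_r=\sum_i\pi_{r,i}\|y_i\|,$$
where $\pi_r$ is defined in Section 3. Vectors are arrays with $m=1$. Inequalities between vectors are entrywise.

## 2 Graph Theory Foundation and Problem Description

Let $\mathcal G$ be a directed graph on $n\ge2$ agents, with a self-loop at every agent. An edge $j\to i$ allows $j$ to send to $i$. Agent $i$ knows $f_i:\mathbb R^m\to\mathbb R$, and the problem is
$$\min_{x\in\mathbb R^m}f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

**Assumption 1.** $\mathcal G$ is strongly connected.

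**Assumption 2.** Each $\nabla f_i$ is $l_i$-Lipschitz. We write $L=\frac1n\sum_i l_i$.

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3′.** The function $f$ has a minimum value $f^*$, and $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $0<\mu\le L$.

**Remark 1.** Under Assumption 2, Assumption 3 implies Assumption 3′. The latter requires no convexity.

## 3 Algorithm Design

Let $A=(a_{ij})$ be row stochastic and $B=(b_{ij})$ column stochastic, with $(i,j)$ entries positive exactly when $j\to i$. Let $\pi_r,\pi_c$ be the positive probability vectors with $\pi_r^TA=\pi_r^T$ and $B\pi_c=\pi_c$. Stack the states and the local gradients as rows, and let $D_\alpha=\operatorname{diag}(\alpha_i)$. The algorithm of [14] is
$$x_{k+1}=Ax_k+\beta[Ax_k-x_k]_--D_\alpha s_k,\tag{2a}$$
$$s_{k+1}=B\big(s_k+\nabla f(x_{k+1})-\nabla f(x_k)\big),\qquad s_0=\nabla f(x_0).\tag{2b}$$
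By induction, $\sum_is_{i,k}=\sum_i\nabla f_i(x_{i,k})$.

The bracket is not defined in [14]. We read it as the entrywise negative part $[y]_-=\min\{y,0\}$, which agrees with the estimates made there. The convention $\max\{-y,0\}$ with $\beta<1$ reduces to ours on replacing $x,A,\beta$ by $-x$, $I+(1-\beta)(A-I)$, $\beta/(1-\beta)$.

Write $Ty=Ay+\beta[Ay-y]_-$. This map acts on each column separately. Except in Theorem 3, we assume
$$0\le\beta\le\min_i\frac{a_{ii}}{1-a_{ii}}.\tag{3}$$

## 4 Algorithm Convergence Analysis

In this section $y\in\mathbb R^n$. Let $\mathcal P$ be the set of matrices $I+\Gamma(A-I)$, where $\Gamma$ is diagonal with entries in $[1,1+\beta]$. By (3), these matrices are row stochastic. Given $P_t=I+\Gamma_t(A-I)\in\mathcal P$, write $P_{k,t}=P_{k-1}\cdots P_{t+1}$ for $-1\le t<k$, the empty product being $I$.

**Lemma 1.** For all $y,y'$ there is $P\in\mathcal P$ with $Ty-Ty'=P(y-y')$. Also $T0=0$ and $T(y+c\mathbf 1)=Ty+c\mathbf 1$. If $\beta>0$ and $q=1+2/\beta$, then
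$$\|Ty-y\|_r=q\,(\pi_r^Ty-\pi_r^TTy).\tag{4}$$

*Proof.* The difference quotients of $u\mapsto u+\beta\min\{u,0\}$ lie in $[1,1+\beta]$, which gives the first claim. The next two follow from the definition. The vector $u=(A-I)y$ satisfies $\pi_r^Tu=0$, so its positive and negative parts each have weight $\|u\|_r/2$. Hence $\|Ty-y\|_r=(2+\beta)\|u\|_r/2$ and $\pi_r^Ty-\pi_r^TTy=\beta\|u\|_r/2$. ∎

In particular, $T$ does not increase $\operatorname{osc}$. If $y_{k+1}=Ty_k+u_k$, there are sequences $P_t,P'_t\in\mathcal P$ such that, for all $k$,
$$y_k=T^ky_0+\sum_{t<k}P_{k,t}u_t=P'_{k,-1}y_0+\sum_{t<k}P'_{k,t}u_t.\tag{5}$$

Define
$$H=\max_{y\notin\mathbb R\mathbf 1}\frac{\operatorname{osc}y}{\operatorname{osc}((I-A)y)},\qquad \tau=\min\{k:\operatorname{osc}T^ky\le\tfrac12\operatorname{osc}y\text{ for all }y\}.$$
The number $H$ is the ergodicity coefficient of the group inverse of $I-A$ [18]. For $\beta=0$, the halving time $\tau$ is finite because $A$ is primitive.

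**Lemma 2.** For $w\ge0$ and any $P_t\in\mathcal P$,
$$(1+\beta)\sum_{t<N}P_{N,t}w\ge(N\pi_r^Tw-H\operatorname{osc}w)\mathbf 1.$$

*Proof.* Solve $(I-A)h=w-(\pi_r^Tw)\mathbf 1$. Then $\operatorname{osc}h\le H\operatorname{osc}w$ and $\Gamma_t(w-(\pi_r^Tw)\mathbf 1)=h-P_th$. Telescoping gives
$$\sum_{t<N}P_{N,t}\Gamma_t\big(w-(\pi_r^Tw)\mathbf 1\big)=h-P_{N,-1}h\ge-(\operatorname{osc}h)\mathbf 1.$$
Now use $\Gamma_tw\le(1+\beta)w$ and $\Gamma_t\mathbf 1\ge\mathbf 1$. ∎

The next lemma shows that, for fixed $\beta>0$, the halving time has order exactly $H$ on every network satisfying (3).

**Lemma 3.** We have $\tau\ge H/(2(1+\beta))$. If $\beta>0$, then $\tau\le\lceil4c\rceil\lceil4H\rceil$, where $c=2+\beta+2/\beta$.

*Proof.* Let $y_k=T^ky_0$ and $o=\operatorname{osc}y_0$. For the lower bound, let $y_0$ attain $H$. By Lemma 1,
$$\operatorname{osc}(y_{k+1}-y_k)\le\operatorname{osc}(y_1-y_0)\le(1+\beta)o/H.$$
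Hence $o/2\le\operatorname{osc}(y_\tau-y_0)\le\tau(1+\beta)o/H$.

For the upper bound, let $y_0$ be arbitrary and $K=\lceil4H\rceil$. Let $\underline y$ and $\overline y$ be the entrywise minimum and maximum of $y_0,\dots,y_K$. Their entries lie in $[\min y_0,\max y_0]$. Writing $y_{t+1}=P_ty_t$, we have, for each $t<K$,
$$y_K-(\min y_0)\mathbf 1\ge P_{K,t}\big(\underline y-(\min y_0)\mathbf 1\big).$$
Average over $t$, apply Lemma 2, and argue in the same way for the maximum:
$$(1+\beta)(\min y_K-\min y_0)\ge\pi_r^T\underline y-\min y_0-o/4,$$
$$(1+\beta)(\max y_0-\max y_K)\ge\max y_0-\pi_r^T\overline y-o/4.$$
By (4),
$$\pi_r^T(\overline y-\underline y)\le\sum_{k<K}\|y_{k+1}-y_k\|_r=q\,\pi_r^T(y_0-y_K).$$
Combining the three inequalities gives
$$(1+\beta)(o-\operatorname{osc}y_K)+q\,\pi_r^T(y_0-y_K)\ge o/2.$$
Put $\Psi(y)=(1+\beta)\operatorname{osc}y+q(\pi_r^Ty-\min y)$, so that $0\le\Psi(y)\le c\operatorname{osc}y$. Since $\min y_K\ge\min y_0$, we obtain $\Psi(y_0)-\Psi(y_K)\ge\frac12\operatorname{osc}y_0$.

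Sum this over $J$ consecutive blocks of length $K$. As $\operatorname{osc}y_k$ is nonincreasing, $\frac J2\operatorname{osc}y_{JK}\le c\,o$. Take $J=\lceil4c\rceil$. ∎

**Lemma 4.** Let $y_{k+1}=Ty_k+u_k$ for $k<N$. Put $R=\operatorname{osc}y_0+\sum_{k<N}\|u_k\|_\infty$ and $Q=\min\{2N,\,3+4/\beta\}$, with $Q=2N$ if $\beta=0$. Then
$$\max_{k\le N}\|y_k-(\pi_r^Ty_0)\mathbf 1\|_\infty\le R,\qquad\sum_{k<N}\|y_{k+1}-y_k\|_r\le QR.$$

*Proof.* The first bound follows from (5), and it implies the second with $2N$ in place of $Q$. For $\beta>0$, (4) gives
$$\sum_{k<N}\|Ty_k-y_k\|_r=q\,\pi_r^T\Big(y_0-y_N+\sum_{k<N}u_k\Big)\le2qR.$$
Add $\sum_k\|u_k\|_r\le R$ and note that $2q+1=3+4/\beta$. ∎

The last lemma concerns *matched weights*. Let $C=(b_{ij}\pi_{c,j}/\pi_{c,i})$, the limit of the usual push-sum weights. It is row stochastic and has stationary vector $\pi_c$. For $0<\delta\le1$, take
$$A=I+\delta(C-I),\qquad\text{so that }\pi_r=\pi_c.\tag{6}$$
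Let $Z\ge1$ be an upper bound on all expected hitting times $\mathbb E_iT_j$ of the chain $C$. The fundamental matrix $\mathcal Z=\sum_{t\ge0}(C^t-\mathbf 1\pi_r^T)$ satisfies $\mathcal Z_{ij}/\pi_{r,j}=\mathbb E_{\pi_r}T_j-\mathbb E_iT_j$ [19, Lemmas 2.11 and 2.12]. Writing $y^\circ=y-(\pi_r^Ty)\mathbf 1$, we therefore have
$$\|\mathcal Zy\|_\infty\le Z\|y\|_r,\qquad\mathcal Z(I-C)y=(I-C)\mathcal Zy=y^\circ,\qquad H\le Z/\delta.\tag{7}$$
For the last bound, put $u=(I-C)y$. Then $\pi_r^Tu=0$, so $\operatorname{osc}y\le2Z\|u\|_r\le Z\operatorname{osc}u$.

**Lemma 5.** Assume (6), $\beta=1$ and $\delta\le1/4$. Let $v_{t+1}=C(v_t+h_t)$ and $M=\|v_0\|_r+\sum_{t<N}\|h_t\|_r$. Then, for any $P_t\in\mathcal P$ and $k\le N$,
$$\Big\|\sum_{t<k}P_{k,t}v_t^\circ\Big\|_\infty\le(4Z+6\delta N)M.$$

*Proof.* The matrix $C$ is nonexpansive in $\|\cdot\|_r$, so $\|v_t\|_r\le M$. For $\zeta_t=\mathcal Zv_t$, (7) gives
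$$\zeta_{t+1}=\zeta_t-v_t^\circ+\mathcal ZCh_t,\qquad P_t\zeta_t=\zeta_t-\delta\Gamma_tv_t^\circ.$$
Hence $(I-\delta\Gamma_t)v_t^\circ=P_t\zeta_t-\zeta_{t+1}+\mathcal ZCh_t$. Multiply by $P_{k,t}$ and telescope:
$$\Big\|\sum_{t<k}P_{k,t}(I-\delta\Gamma_t)v_t^\circ\Big\|_\infty\le Z\Big(\|v_0\|_r+\|v_k\|_r+\sum_{t<k}\|h_t\|_r\Big)\le2ZM.\tag{8}$$

Let $\hat v_t$ solve the same recursion with data $|v_0|$ and $|h_t|$. Then $\hat v_t\ge|v_t|$, and $M$ is unchanged. The diagonal entries of $I-\delta\Gamma_t$ lie in $[\frac12,1]$, so (8) applied to $\hat v$ gives $\frac12\sum_{t<k}P_{k,t}\hat v_t\le(2Z+N)M\mathbf 1$. Therefore
$$\sum_{t<k}P_{k,t}|v_t^\circ|\le(4Z+3N)M\mathbf 1.$$
Removing $\delta\Gamma_t$ from (8) thus costs at most $2\delta(4Z+3N)M\le(2Z+6\delta N)M$. ∎

## 5 Analysis of Convergence Results

We first allow arbitrary weights and uncoordinated step sizes $\alpha_i\ge0$, not all zero. Define
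$$d_i=n\alpha_i\pi_{c,i},\qquad\bar d=\max_id_i,\qquad\eta=\pi_r^Td,\qquad N=\tau\max\Big\{1,\Big\lceil\frac{72(1+\beta)\operatorname{osc}d}{\eta}\Big\rceil\Big\}.$$
Here $\tau$ may be replaced by any larger integer, such as the upper bound of Lemma 3. With $Q$ as in Lemma 4, let $\Lambda=\min\{Q\sqrt m,\sqrt{2NQ}\}$.

Fix $\varepsilon>0$ such that $e^\varepsilon(B-\pi_c\mathbf 1^T)$ has spectral radius less than one. Put $K_t(i,j)=\alpha_il_j|(B^t)_{ij}-\pi_{c,i}|$ and
$$\gamma_t=\min\Big\{\Lambda\max_{i,j}\frac{K_t(i,j)}{\pi_{r,j}},\ 2N\sqrt m\,\max_i\sum_jK_t(i,j)\Big\},\qquad\Theta=\sum_{t\ge1}e^{\varepsilon t}\gamma_t<\infty.$$

**Theorem 1.** Let Assumptions 1, 2 and 3′ and condition (3) hold. Suppose that
$$N\bar dL+3\Theta\le\frac{\eta}{100(1+\beta)\bar d}.\tag{9}$$
Then there is a minimizer $x^*$ of $f$ such that, for every agent $i$,
$$\|x_{i,k}-x^*\|=O(e^{-\lambda k}),\qquad\lambda=\min\Big\{\varepsilon,\frac{\mu\eta}{8(1+\beta)}\Big\}.$$

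*Proof.* Put $a=N\eta/(2(1+\beta))$, $\rho=N\bar d/a\ge2$ and $\omega=e^{\lambda N}$. The right side of (9) equals $1/(50\rho)$. Hence $N\bar dL\le1/100$, $\omega\le6/5$ and $\omega^2(1-\mu a/2)\le1$.

Window $j$ consists of the times $jN\le k<(j+1)N$. Define
$$z_j=x_{jN}^T\pi_r,\qquad g_j=\nabla f(z_j),\qquad G_j=a\|g_j\|,\qquad o_j=\operatorname{osc}x_{jN}.$$
Let $\bar g_k=\frac1n\sum_i\nabla f_i(x_{i,k})$ and $e_k=(I-\pi_c\mathbf 1^T)s_k$. In window $j$,
$$x_{k+1}=Tx_k-dg_j^T+w_k,\qquad w_k=-d(\bar g_k-g_j)^T-D_\alpha e_k.$$
Let $W_j$ be the sum of $\|w_k\|_\infty$ over the window, and put $R_j=o_j+\rho G_j+W_j$.

For a fixed but arbitrary integer $I$, use the norm $\|b\|_*=(\sum_{j=0}^I\omega^{2j}b_j^2)^{1/2}$ on sequences. Put
$$C_0=\sqrt{a(f(z_0)-f^*)}+o_0+\sum_{k\ge0}e^{\varepsilon k}\|D_\alpha(B^k-\pi_c\mathbf 1^T)s_0\|_\infty<\infty.$$

*Step 1: tracking.* Apply Lemma 4 to each column, and call the resulting radii $R^{(\ell)}$. Their Euclidean norm is at most $R_j$. With $\Delta_k=x_{k+1}-x_k$, in window $j$ we obtain
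$$\|x_{i,k}-z_j\|\le R_j,\qquad\|\Delta_k\|_\infty\le2R_j,\qquad\sum_k\|\Delta_k\|_r\le\Lambda R_j.\tag{10}$$
The first bound also holds at $k=(j+1)N$. For the last bound, summing over columns gives $Q\sqrt mR_j$, while the Cauchy–Schwarz inequality gives
$$\Big(N\sum_\ell\sum_k\|\Delta_k^{(\ell)}\|_\infty\|\Delta_k^{(\ell)}\|_r\Big)^{1/2}\le\sqrt{2NQ}\,R_j.$$

By (2b),
$$e_k=(B^k-\pi_c\mathbf 1^T)s_0+\sum_{t=1}^k(B^t-\pi_c\mathbf 1^T)\big(\nabla f(x_{k-t+1})-\nabla f(x_{k-t})\big).$$
After multiplication by $D_\alpha$, the term of lag $t$ has $\|\cdot\|_\infty$ norm at most each of
$$\max_{i,i'}\frac{K_t(i,i')}{\pi_{r,i'}}\,\|\Delta_{k-t}\|_r\qquad\text{and}\qquad\sqrt m\,\max_i\sum_{i'}K_t(i,i')\,\|\Delta_{k-t}\|_\infty.$$
By (10), its sum over window $j$ is at most $\gamma_t(R_{j-\lfloor t/N\rfloor}+R_{j-\lceil t/N\rceil})$, where terms with negative index are zero. We also have $\|\bar g_k-g_j\|\le LR_j$ and $\omega^{\lfloor t/N\rfloor}+\omega^{\lceil t/N\rceil}\le3e^{\varepsilon t}$. Therefore
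$$\|W\|_*\le C_0+(N\bar dL+3\Theta)\|R\|_*\le C_0+\frac{\|R\|_*}{50\rho}.\tag{11}$$

*Step 2: disagreement.* Apply the first identity in (5) on successive blocks of length $\tau$. By the choice of $N$,
$$o_{j+1}\le\tfrac12o_j+2\tau(\operatorname{osc}d)\|g_j\|+2W_j\le\tfrac12o_j+\tfrac1{18}G_j+2W_j.$$
Since $\omega\le6/5$, it follows that
$$\|o\|_*\le\tfrac52o_0+\tfrac16\|G\|_*+6\|W\|_*.\tag{12}$$

*Step 3: descent.* The lower bound in Lemma 3 gives $N\eta\ge2H\operatorname{osc}d$. By Lemma 2, every entry of $\sum_{t<N}P'_{N,t}d$ lies in $[a,N\bar d]$. The second identity in (5), applied to each column, yields
$$z_{j+1}=z_j-S_jg_j+\xi_j,\qquad\|\xi_j\|\le o_j+W_j,$$
where $S_j$ is diagonal with entries in $[a,N\bar d]$. Since $N\bar dL\le1/4$, smoothness gives
$$f(z_{j+1})\le f(z_j)-\tfrac34a\|g_j\|^2+\|g_j\|\|\xi_j\|+L\|\xi_j\|^2\le f(z_j)-\tfrac a2\|g_j\|^2+\tfrac2a\|\xi_j\|^2.$$
For $F_j=a(f(z_j)-f^*)$, Assumption 3′ now gives
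$$F_{j+1}\le(1-\mu a/2)F_j-\tfrac14G_j^2+2\|\xi_j\|^2.$$
Multiply by $\omega^{2j+2}$ and sum over $j\le I$ to obtain
$$\|G\|_*\le2\sqrt{F_0}+3(\|o\|_*+\|W\|_*).\tag{13}$$

*Step 4: conclusion.* Inequalities (12) and (13) give
$$\|G\|_*\le15C_0+42\|W\|_*,\qquad\|o\|_*+\|W\|_*\le5C_0+14\|W\|_*.$$
Thus $\|R\|_*\le\rho(18C_0+49\|W\|_*)$, and (11) gives $\|R\|_*\le3350\rho C_0$. As $I$ was arbitrary, $R_j\le3350\rho C_0\omega^{-j}$.

By (10), $\|z_{j+1}-z_j\|\le R_j$, so $z_j$ converges to a point $x^*$. Since $G_j\to0$, this point is stationary, and it is a minimizer by Assumption 3′. Summing the geometric series gives
$$\|x_{i,k}-x^*\|\le\frac{10^4\rho C_0}{\lambda N}e^{-\lambda k}.\qquad∎$$

**Remark 2.** Scaling all step sizes by a common factor scales the left side of (9) and leaves the right side unchanged. So (9) is an explicit bound on that factor, and it does not involve $\mu$. For fixed $\beta>0$, the matrix $A$ enters only through $\pi_r$ and $H$. Condition (3) does not shrink with the spectral gap. On a rapidly mixing network with very small self-weights, the condition of [14] may admit values of $\beta$ outside (3), and we do not treat those values.

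Theorem 1 still depends on the mixing of $B$. Matched weights remove this dependence too. Define
$$\kappa=\frac{\max_j\pi_{c,j}}{\mu}\max_i\frac{l_i}{\pi_{c,i}}.$$
For doubly stochastic $B$, this is the usual ratio $\max_il_i/\mu$.

**Theorem 2.** Let Assumptions 1–3 hold. Choose an integer
$$N\ge10^7\min\{m,Z\}^{1/2}\kappa^{3/2}Z,$$
or only $N\ge10^7\kappa Z$ if $m=1$. Run (2) with the weights (6) and
$$\beta=1,\qquad\delta=\frac{100Z}N,\qquad\alpha_i=\frac{\max_j\pi_{c,j}}{\mu N\pi_{c,i}}.$$
Then, for all $i$ and $k$, the minimizer $x^*$ satisfies
$$\|x_{i,k}-x^*\|\le5N\Big(\frac34\Big)^{\lfloor k/N\rfloor}\Big(\operatorname{osc}x_0+\frac1\mu\sum_j\|\nabla f_j(x_{j,0})\|\Big).$$

*Proof.* Since $\delta\le1/4$, condition (3) holds. Lemma 3 and (7) give $\tau\le20(4Z/\delta+1)\le N$. Put
$$v_k=D_\alpha s_k,\qquad p_k=Tx_k-x_k,\qquad h_k=D_\alpha\big(\nabla f(x_{k+1})-\nabla f(x_k)\big).$$
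Because $D_\alpha B=CD_\alpha$, the algorithm becomes
$$x_{k+1}=x_k+p_k-v_k,\qquad v_{k+1}=C(v_k+h_k).$$
Let $\nu_k=\|v_k\|_r$. With sums over window $j$, that is, over $jN\le k<(j+1)N$, define
$$o_j=\operatorname{osc}x_{jN},\qquad V_j=\sum_k\|p_k\|_r,\qquad M_j=\nu_{jN}+\sum_k\|h_k\|_r.$$

*Step 1: consensus.* Fix a window and a column $\ell$, and count time from the start of the window. Remove the common drift by setting
$$y_k=x_k^{(\ell)}+\Big(\sum_{t<k}\pi_r^Tv_t^{(\ell)}\Big)\mathbf 1.$$
Then $y_{k+1}=Ty_k-(v_k^{(\ell)})^\circ$ and $Ty_k-y_k=p_k^{(\ell)}$.

Let $M^{(\ell)}$ be the quantity $M$ of Lemma 5 for this column. By the triangle inequality, $(\sum_\ell(M^{(\ell)})^2)^{1/2}\le M_j$. Lemma 5 and (5) give
$$\|y_k-T^ky_0\|_\infty\le604ZM^{(\ell)}\qquad(k\le N).$$
Since $\tau\le N$, this implies
$$o_{j+1}\le\tfrac12o_j+2\cdot604ZM_j.\tag{14}$$

Put $R^{(\ell)}=\operatorname{osc}y_0+604ZM^{(\ell)}$, so that $\|y_k-(\pi_r^Ty_0)\mathbf 1\|_\infty\le R^{(\ell)}$. We have $\pi_r^Ty_{k+1}=\pi_r^TTy_k$, so (4) and (6) give
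$$\sum_k\|p_k^{(\ell)}\|_r=3\pi_r^T(y_0-y_N)\le3R^{(\ell)},\qquad\|p_k^{(\ell)}\|_\infty\le2\delta\operatorname{osc}y_k\le4\delta R^{(\ell)}.$$
Let $R_j=o_j+604ZM_j$, which bounds the Euclidean norm of the $R^{(\ell)}$. Summing over columns gives $V_j\le3\sqrt mR_j$. The Cauchy–Schwarz inequality gives $V_j^2\le12\delta NR_j^2=1200ZR_j^2$. Thus
$$V_j\le\vartheta R_j,\qquad\vartheta=35\min\{m,Z\}^{1/2}.\tag{15}$$

*Step 2: tracking.* By [20, Theorem 2.1.12], for any two points $x,x'$,
$$\Big\|\nabla f_i(x)-\nabla f_i(x')-\tfrac{l_i+\mu}2(x-x')\Big\|\le\tfrac{l_i-\mu}2\|x-x'\|.$$
The vector on the left is the image of $x-x'$ under a reflection scaled by at most $(l_i-\mu)/2$. Hence $h_{i,k}=G_{i,k}(p_{i,k}-v_{i,k})$, where $G_{i,k}$ is symmetric with spectrum in $[\alpha_i\mu,\alpha_il_i]\subset[1/N,\kappa/N]\subset(0,1]$.

For such a matrix $G$ and any $u\ne0$,
$$\|u\|-\|u-Gu\|\ge\frac{u^TGu}{2\|u\|},\qquad\|Gu\|\,\|u\|\le\sqrt\kappa\,u^TGu.$$
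Therefore $\|Gu\|\le\chi(\|u\|-\|u-Gu\|)$ with $\chi=2\sqrt\kappa$. For $m=1$ this holds with $\chi=1$. Define
$$\mathcal D_k=\sum_i\pi_{r,i}\big(\|v_{i,k}\|-\|v_{i,k}-G_{i,k}v_{i,k}\|\big)\ge\frac{\nu_k}N.$$
As $C$ is nonexpansive in $\|\cdot\|_r$,
$$\nu_{k+1}\le\nu_k-\mathcal D_k+\frac\kappa N\|p_k\|_r,\qquad\|h_k\|_r\le\chi\mathcal D_k+\frac\kappa N\|p_k\|_r.$$
Over one window, these inequalities give $\sum_k\mathcal D_k\le\nu_{jN}+\kappa V_j/N$ and
$$\nu_{(j+1)N}\le\frac25\nu_{jN}+\frac\kappa NV_j,\qquad M_j\le(1+\chi)\Big(\nu_{jN}+\frac\kappa NV_j\Big).\tag{16}$$

*Step 3: contraction.* Put $X=604(1+\chi)Z$, $\tilde\nu_j=X\nu_{jN}$ and $\tilde V_j=X\kappa V_j/N$. The choice of $N$ ensures $X\kappa\vartheta\le N/100$. By (15) and (16),
$$\tilde V_j\le\tfrac1{100}(o_j+\tilde\nu_j+\tilde V_j),\qquad\text{so}\qquad\tilde V_j\le\tfrac1{99}(o_j+\tilde\nu_j).$$
For $\Phi_j=o_j+20\tilde\nu_j$, (14) and (16) now give
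$$\Phi_{j+1}\le\tfrac12o_j+10\tilde\nu_j+22\tilde V_j\le\tfrac34\Phi_j.$$

In window $j$ we have $\operatorname{osc}x_k\le2R_j\le3\Phi_j$. The weighted mean $x_k^T\pi_r$ travels a distance of at most
$$V_j+\sum_k\nu_k\le\frac NX(\tilde\nu_j+2\tilde V_j)\le N\Phi_j.$$
So all agents converge to one point, and in window $j$ they are within $(3+4N)\Phi_j\le5N\Phi_j$ of it. Since $s_k\to0$ and $\sum_is_{i,k}=\sum_i\nabla f_i(x_{i,k})$, this point is $x^*$. Finally, $20X\le N$ gives $\Phi_0\le\operatorname{osc}x_0+\mu^{-1}\sum_j\|\nabla f_j(x_{j,0})\|$. ∎

**Remark 3.** Theorem 2 holds on every strongly connected graph and for every $B$. Its parameters require $\pi_c$, $\mu$, and upper bounds on $Z$ and $\kappa$. Each iteration uses one gradient per agent, as in [14]. The numerical constants are not optimized.

## 6 The Directed Ring

We test the theorems on an example that can be computed exactly. Let $(Sy)_i=y_{i-1}$, with indices modulo $n$. The first result shows that (3) is sharp.

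**Theorem 3.** Let $m=1$, $0<a<1$ and $A=aI+(1-a)S$. Let $B$ be column stochastic and let Assumption 2 hold. If
$$\beta>\frac n{n-1}\cdot\frac a{1-a},$$
then there is an $x_0$ such that $\operatorname{osc}x_k\to\infty$ for all sufficiently small step sizes. In particular, every $\beta>a/(1-a)$ fails on a long enough ring.

*Proof.* Put $g=(1-a)(1+\beta)$, so that $(g-1)(n-1)>a$. Consider the differences $u_i=x_{i-1}-x_i$, which sum to zero. Suppose that $w_t=u_{i-t}>0$ for $1\le t\le n-1$. Then $u_i=-\mathbf 1^Tw<0$. After one application of $T$, the corresponding vector based at $i+1$ is $Kw$, where
$$(Kw)_1=(g-1)\mathbf 1^Tw+(1-a)w_1,\qquad(Kw)_t=aw_{t-1}+(1-a)w_t\quad(t\ge2).$$
The matrix $K$ is primitive, and $K\mathbf 1\ge\mathbf 1$ with strict inequality in the first entry. So its Perron root $\sigma$ exceeds one.

Let $w^*>0$ be a Perron vector. Write $w=cw^*+w^\perp$, with $w^\perp$ in the complementary invariant subspace. Choose a norm on that subspace in which $K$ has norm $\sigma'<\sigma$. Fix $\epsilon_0>0$ so that $c>0$ and $\|w^\perp\|\le\epsilon_0c$ imply $w>0$. In this cone, $\|Tx-x\|_1\le C_1c$ for a constant $C_1$.

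Take $x_0$ with $w=w^*$, so that $c_0=1$. Let $\bar l=\max_il_i$ and $\bar\alpha=\max_i\alpha_i$. Choose $C_2\ge\|s_0\|_1$ with $C_2+\bar lC_1<\sigma C_2$. Suppose that $w_k$ lies in the cone and $\|s_k\|_1\le C_2c_k$. Then (2) gives
$$c_{k+1}\ge(\sigma-O(\bar\alpha))c_k,\qquad\|w_{k+1}^\perp\|\le(\sigma'\epsilon_0+O(\bar\alpha))c_k,$$
$$\|s_{k+1}\|_1\le(C_2+\bar lC_1+O(\bar\alpha))c_k,$$
with constants independent of $k$. For small $\bar\alpha$, both suppositions therefore persist and $c_k$ grows geometrically. ∎

Now take $B=(I+S)/2$. Then $C=B$ and $Z=2(n-1)$, while the spectral gap is $1-\cos(\pi/n)=\Theta(n^{-2})$. Theorem 2 uses equal step sizes here. It reaches relative accuracy $\epsilon$ in
$$O\big(\min\{m,n\}^{1/2}\kappa^{3/2}\,n\log(n\kappa/\epsilon)\big)$$
iterations. For fixed $m$, $\kappa$ and $\epsilon$, this is optimal in $n$ up to the logarithm, because information about $f_{i+1}$ needs $n-1$ rounds to reach agent $i$. The same bound holds for the unbalanced weights obtained by choosing each $b_{jj}$ freely in $[\frac14,\frac34]$, since then $Z\le4n$ and the entries of $\pi_c$ differ by at most a factor of 3.

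The next result shows that the momentum term is responsible for this rate.

**Theorem 4.** Let $n\ge4$, $B=(I+S)/2$ and $A=I+\delta(B-I)$ with any $\delta>0$. Take $\beta=0$ and any common step size $\alpha>0$. For $0<\mu\le L$, there are $\mu$-strongly convex, $L$-smooth quadratic costs on $\mathbb R^2$ and an initial point for which one of the following holds:

* the iterates do not converge to $x^*$;
* $\|x_{i,k}-x^*\|\ge\big(1-\frac\mu L\tan^2\frac\pi n\big)^k\|x_{i,0}-x^*\|$ for all $i,k$, with $x_{i,0}\ne x^*$.

*Proof.* Take $f_i(x)=\frac12(x-c_i)^T\operatorname{diag}(L,\mu)(x-c_i)$. By choosing the $c_i$, every initial pair $(x_0,s_0)$ can be realized.

Let $\theta=2\pi/n$ and $w=(1+e^{\mathrm i\theta})/2$. In the first coordinate, on the Fourier mode where $B$ has eigenvalue $w$, the iteration has characteristic polynomial
$$p(z)=\big(z-1+\delta(1-w)\big)(z-w)+\alpha Lw(z-1).$$
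We have $p(1)=\delta(1-w)^2\ne0$, $\operatorname{Re}\frac1{1-w}=1$ and $\operatorname{Re}\frac w{(1-w)^2}=-\cot^2\frac\theta2$. So the roots $z_1,z_2$ satisfy
$$\operatorname{Re}\Big(\frac1{1-z_1}+\frac1{1-z_2}\Big)=\operatorname{Re}\frac{p'(1)}{p(1)}=1+\frac{1-\alpha L\cot^2(\theta/2)}\delta.$$
Moreover, $|z|<1$ if and only if $\operatorname{Re}\frac1{1-z}>\frac12$.

If $\alpha L\ge\tan^2(\pi/n)$, some root therefore has modulus at least one. Start from the real part of its eigenvector. The trajectory stays in this nonconstant mode and does not tend to zero. But convergence of all agents to $x^*$ would force $s_k\to0$ by (2a), so the first alternative holds.

If $\alpha L<\tan^2(\pi/n)$, take $c_i=0$ and $x_{i,0}=(0,1)$. Then $x_{i,k}=(0,(1-\alpha\mu)^k)$, which gives the second alternative. ∎

Thus AB needs $\Omega(\kappa n^2\log(1/\epsilon))$ iterations for these weights, however $\delta$ and $\alpha$ are tuned. Replacing $[Ax-x]_-$ by the linear term $Ax-x$ only changes $\delta$, so that variant obeys the same lower bound.

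## 7 Conclusion

For smooth costs whose average satisfies the Polyak–Łojasiewicz inequality, the algorithm of [14] converges linearly throughout the momentum range (3), under the explicit step-size bound (9). This range is the best possible in terms of the self-weights. For strongly convex costs with matched weights and step sizes, the rate is controlled by the maximal hitting time. On the directed ring, in fixed dimension, this reduces the dependence on $n$ from quadratic to linear, up to a logarithm. We have not determined whether the dimension factor and the exponent $3/2$ of $\kappa$ in Theorem 2 are necessary.
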